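# QUANTILE-BOOSTED STOCHASTIC APPROXIMATION: A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantile-boosted stochastic approximation minimizes an expectation using finite differences of integrated quantile trackers. Jiang, Heidergott, and Peng (2025) state that, with perturbations $k^{-p}$ and about $k^q$ trackers, it converges almost surely to a stationary point whenever $q>p>0$. We show that this statement is false and give a short, elementary proof of a corrected one. The correction, for the algorithm projected onto an interval, keeps their ergodicity and smoothness assumptions and all $q>p>0$. It requires the trackers to be run at each iterate for a sufficiently long, model-dependent time. Some knowledge of the model is unavoidable, because no black-box procedure converges on all models satisfying these assumptions. Explicit polynomial run lengths suffice for independent observations with a density bounded below, if the trackers are clipped to the support.

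## 1 INTRODUCTION

Stochastic approximation (SA) finds roots and minimizers from noisy observations; see Robbins and Monro (1951), Kiefer and Wolfowitz (1952), Kushner and Yin (2003). For the black-box problem of minimizing $J(\theta)=\mathbb E_\theta[Y]$, Jiang, Heidergott, and Peng (2025), henceforth JHP, estimate $J$ by integrating recursively tracked quantiles over a grid of $M(k)$ cells. They then descend along a finite difference of these estimates, with gain, perturbation, and grid size

$$\varepsilon_k=\frac1{k+1},\qquad \Delta_k=k^{-p},\qquad M(k)=\lceil k^q\rceil,\qquad q>p>0. \tag{1}$$

Their main result, Theorem 4, asserts almost sure (a.s.) convergence to a stationary point of $J$. Its proof, the only one we know of, bounds the estimation error by $O(1/M(k))$ and then invokes the theory of SA with Markovian noise (Kushner and Yin 2003; Vázquez-Abad and Heidergott 2025). The bound, their equation (8), is inferred from convergence of the trackers, which gives no rate.

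In this paper, we show that this gap cannot be closed. **The theorem is false as stated, so we prove a corrected version rather than the original.** Theorem 1 obtains JHP's conclusion from a tracking condition weaker than the accuracy their proof claims. Theorem 2 removes that condition by lengthening the tracker runs, with no assumption on densities or mixing rates. Theorem 3 gives explicit run lengths for clipped trackers and independent data with a density bounded below. Section 4 contains the counterexamples.

The proof of Theorem 2 consists of a summation by parts, a telescoping sum, a crossing argument, and the Borel–Cantelli lemma. It uses no SA convergence theorem, differential equation, or martingale, and no result of JHP.

The tools have a history. The split of the bias into quadrature and finite-difference errors is JHP's. Crossing arguments are classical for scalar recursions; see, e.g., Hill et al. (1980). Summation by parts is standard for SA with ergodic input; see, e.g., Laruelle and Pagès (2012). L'Ecuyer and Glynn (1994) established the role of growing run lengths in steady-state optimization, and theirs is the closest precedent for our correction. The related work of Jiang, Heidergott, Hu, and Peng (2025) and Cao et al. (2026) treats different algorithms, for distortion risk measures.

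## 2 STEADY-STATE QUANTILE TRACKING

### 2.1 Tracking a Single Quantile

We take the parameter set $\Theta$ to be a compact interval. The algorithm also simulates at $\theta-\Delta_k$, so the assumptions are understood on $\Theta^+=[\min\Theta-1,\max\Theta]$. We number them as JHP do.

**Assumption 1** The output is $Y_n=h(\xi_n)$, where $\{\xi_n\}$ is a Markov chain whose kernel is continuous in the state and in $\theta$. For each fixed $\theta$, the chain is ergodic and has a unique stationary law. These laws form a tight family.

**Assumption 2** Each $Y_n$ has a continuous distribution function and connected support in $[a,b]$. The limiting distribution function $F_\theta$, which is that of the stationary output, is continuous.

Ergodicity here means that the time averages of $Y_n$ and of each $\mathbf 1\{Y_n\le y\}$ converge a.s. to the stationary mean $J(\theta)$ and to $F_\theta(y)$, respectively. JHP display the first property and use the second in proving their Theorem 2.

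For $\alpha\in(0,1)$, the quantile set $Q_\theta(\alpha)=\{y:F_\theta(y)=\alpha\}$ is a nonempty compact interval. A *tracker* of level $\alpha$ follows

$$x(n+1)=x(n)+\varepsilon_n\big(\alpha-\mathbf 1\{Y_n\le x(n)\}\big). \tag{2}$$

**Lemma 1** Let Assumptions 1 and 2 hold, and fix $\theta$ and $\alpha$. Almost surely, $\operatorname{dist}(x(n),Q_\theta(\alpha))\to0$ for every starting time and starting value.

*Proof.* Fix a rational $y>\max Q_\theta(\alpha)$. Put $z_n=\alpha-\mathbf 1\{Y_n\le y\}$ and $A_n=(z_1+\dots+z_{n-1})/n$. Then $A_n\to\alpha-F_\theta(y)<0$ a.s., and $\varepsilon_nz_n=A_{n+1}-A_n+\varepsilon_nA_n$. If $x(i)\ge y$ for $m\le i<n$, it follows that

$$x(n)-x(m)\le\sum_{i=m}^{n-1}\varepsilon_iz_i=A_n-A_m+\sum_{i=m}^{n-1}\varepsilon_iA_i .$$

For fixed $m$, the right side tends to $-\infty$. Hence the tracker is below $y$ infinitely often.

For large $n$ with $x(n)\ge y$, let $m-1$ be the last earlier time at which it was below $y$. Then $m\to\infty$ with $n$, the last sum is eventually nonpositive, and $x(n)\le y+\varepsilon_{m-1}+A_n-A_m$. Thus $\limsup x(n)\le y$. The argument for rational $y<\min Q_\theta(\alpha)$ is symmetric. □

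### 2.2 Quantile Tracking for Mean Approximation

JHP build the grid $0=\alpha_0<\dots<\alpha_M=1$ by repeatedly bisecting the leftmost longest cell. Since $M(1)=1$, all cell lengths lie in $[1/(2M),2/M]$. So do the weights $\omega_m=(\alpha_{m+1}-\alpha_{m-1})/2$.

A *bank* is a vector $x=(x_1,\dots,x_{M-1})$ of trackers at the interior levels, with fixed endpoints $x_0=a$ and $x_M=b$. At time $n$ it has $M(n)$ cells. All its trackers are updated by (2) with the same observation, after which the grid is refined to $M(n+1)$ cells. Each new tracker starts at the average of its two neighbors.

Let $\bar x$ be $x$ with its interior entries sorted. The integral of the interpolated quantile function is

$$I(x)=\sum_{m=1}^M(\alpha_m-\alpha_{m-1})\frac{\bar x_{m-1}+\bar x_m}{2}.$$

As a function of any one interior entry, $I$ is continuous and piecewise linear, with slopes among the $\omega_m$. Changing one entry at a time gives

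$$|I(x+d)-I(x)|\le\frac2M\sum_m|d_m|,\qquad I(x+d)-I(x)\ge\frac1{2M}\sum_m d_m\ \text{ if }d\ge0. \tag{3}$$

Define the *tracking error* $\rho_\theta(x)=M^{-1}\sum_{m=1}^{M-1}\operatorname{dist}(x_m,Q_\theta(\alpha_m))$.

**Lemma 2** Under Assumption 2, every bank satisfies $|I(x)-J(\theta)|\le(b-a)/M+2\rho_\theta(x)$.

*Proof.* Let $y_m$ be the point of $Q_\theta(\alpha_m)$ nearest to $x_m$, with $y_0=a$ and $y_M=b$. A variable with law $F_\theta$ falls in $(y_{m-1},y_m]$ with probability $\alpha_m-\alpha_{m-1}$. Rounding it to the midpoint of that interval gives a variable with mean $I(y)$. Therefore

$$|I(y)-J(\theta)|\le\sum_{m=1}^M\frac2M\cdot\frac{y_m-y_{m-1}}2=\frac{b-a}M .$$

By (3), $|I(x)-I(y)|\le2\rho_\theta(x)$. □

Because the sum telescopes, no bound on individual quantile spacings is needed.

## 3 OPTIMIZATION ALGORITHMS

### 3.1 Pathwise Convergence

**Assumption 3** $J$ is twice continuously differentiable on $\Theta^+$.

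In particular, $J'$ and $J''$ are bounded. At iteration $k$, let $x^k$ and $\tilde x^k$ be banks with $M(k)$ cells, intended for $\theta_k$ and $\theta_k-\Delta_k$. The parameter update is

$$\theta_{k+1}=\Pi(\theta_k-\varepsilon_kg_k),\qquad g_k=\frac{I(x^k)-I(\tilde x^k)}{\Delta_k}, \tag{4}$$

where $\Pi$ is the projection onto $\Theta$, as in JHP's Algorithm 1. We call $\theta^*\in\Theta$ *stationary* if $J'(\theta^*)(\theta-\theta^*)\ge0$ for all $\theta\in\Theta$. At an interior point this says $J'(\theta^*)=0$. A boundary convention is necessary, since $J'$ need not vanish anywhere.

**Theorem 1** Let Assumptions 2 and 3 hold, use (1), and set $\rho_k=\rho_{\theta_k}(x^k)+\rho_{\theta_k-\Delta_k}(\tilde x^k)$. However the banks are produced, $\theta_k$ converges to a stationary point $\theta^*$ on every sample path with

$$\sum_k k^{p-1}\rho_k<\infty. \tag{5}$$

If, in addition, the projection acts only finitely often, then $J'(\theta^*)=0$.

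*Proof.* Write $\theta_{k+1}=\Pi(\theta_k-\varepsilon_kJ'(\theta_k)+e_k)$, where $e_k=\varepsilon_k(J'(\theta_k)-g_k)$. Taylor's formula and Lemma 2 give

$$|e_k|\le Ck^{-1}\big(k^{-p}+k^{p-q}+k^p\rho_k\big).$$

Hence $\sum_k|e_k|<\infty$ and $\theta_{k+1}-\theta_k\to0$.

Suppose that $\liminf\theta_k<\limsup\theta_k$. By continuity, there is an interval $[u,v]$, with $u<v$, strictly between these values on which $J'$ does not change sign. Say $J'\ge0$ there; otherwise reverse directions. A step from $[u,v]$ then moves right by at most $|e_k|$. There are arbitrarily late times $m<n$ with $\theta_m<u$, $\theta_n>v$, and all intermediate iterates in $[u,v]$. For these,

$$v-u\le|\theta_{m+1}-\theta_m|+\sum_{k>m}|e_k|\longrightarrow0,$$

a contradiction. So $\theta_k$ has a limit $\theta^*$.

Suppose that $J'(\theta^*)>0$, and that either $\theta^*>\min\Theta$ or the projection eventually stops acting. For large $k$ the projection does not raise the iterate, so $\theta_{k+1}\le\theta_k-\varepsilon_kJ'(\theta^*)/2+|e_k|$. Summation gives $\theta_k\to-\infty$, which is impossible. The case $J'(\theta^*)<0$ is symmetric. □

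Condition (5) holds for exact quantiles. It also holds if $\rho_k=O(1/M(k))$, the accuracy that JHP's proof attributes to the trackers.

### 3.2 Convergence via Longer Runs

JHP define their estimator through trackers run at a fixed parameter, but their recursion (6) feeds one bank at the moving parameter $\theta_k$. This leaves two natural implementations.

- **Online:** two banks are kept throughout. At step $k$ they receive one observation each, at $\theta_k$ and $\theta_k-\Delta_k$.
- **Restarted:** iteration $k$ makes two runs at the fixed parameters $\theta_k$ and $\theta_k-\Delta_k$. They start from a fixed state and use random numbers independent of earlier iterations. The two runs may be coupled in any way.

In the restarted form, a run of *length* $n\ge k$ returns the bank at time $n$, with refinement stopped at $M(k)$ cells. JHP's estimator has $n=k$. Allowing larger $n$ gives the corrected theorem.

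**Theorem 2** Let Assumptions 1–3 hold, and use (1) with any $q>p>0$. There are finite numbers $N(k,\theta)$, depending on the model, with the following property. If each run at $\theta$ in iteration $k$ has length at least $N(k,\theta)$, then the restarted algorithm converges a.s. to a stationary point.

*Proof.* Fix $k$ and $\theta$, and let $x(n)$ be the bank at time $n$ of such a run. It has finitely many trackers, so $\rho_\theta(x(n))\to0$ a.s. by Lemma 1. Let $N(k,\theta)$ be the least $N\ge k$ with

$$\mathbb P_\theta\Big(\sup_{n\ge N}\rho_\theta(x(n))>k^{-q}\Big)\le k^{-2}.$$

It is measurable in $\theta$ because the kernel is. Conditioning on earlier iterations gives $\mathbb P(\rho_k>2k^{-q})\le2k^{-2}$. By Borel–Cantelli, $\rho_k=O(k^{-q})$ a.s. Since $q>p$, condition (5) holds and Theorem 1 applies. □

### 3.3 Explicit Run Lengths

Under additional hypotheses, the run lengths can be specified. We use a mean-square recursion of the kind studied by Chung (1954), and account for the errors introduced by refinement.

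**Theorem 3** Let Assumptions 1–3 hold and use (1). Suppose that the observations at each fixed $\theta\in\Theta^+$ are independent and identically distributed (i.i.d.), with density at least $c>0$ on $[a,b]$. Clip the trackers to $[a,b]$ after each update. If $r\ge1$ and $r\min(c,1/2)>p$, then the restarted algorithm with run lengths $\lceil k^r\rceil$ converges a.s. to a stationary point. In particular, JHP's length $k$ suffices when $p<\min(c,1/2)$.

*Proof.* Choose $\beta$ with $p/r<\beta<\min(c,1/2,q)$. The function $Q_\theta$ is now single-valued and $1/c$-Lipschitz, with $Q_\theta(0)=a$ and $Q_\theta(1)=b$. Let $v_n$ be the root mean square error of one tracker at time $n$. Since $(x-Q_\theta(\alpha))(F_\theta(x)-\alpha)\ge c(x-Q_\theta(\alpha))^2$ on $[a,b]$, and clipping reduces the error,

$$v_{n+1}^2\le(1-2c\varepsilon_n)v_n^2+\varepsilon_n^2 .$$

Put $u_n=n^\beta v_n$ and $\gamma_n=(c-\beta)\varepsilon_n$. As $\beta<\min(c,1/2)$, there is $n_0=n_0(c,\beta)$ such that

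$$u_{n+1}^2\le(1-\gamma_n)u_n^2+\gamma_n\le\max(u_n^2,1),\qquad n\ge n_0 .$$

Thus $u_n$ never exceeds the larger of its initial value and $C_0=\max(1,n_0^\beta(b-a))$.

Say that a tracker has generation $j$ if its level is an odd multiple of $2^{-j}$. It first appears at a time $\tau\ge2$ with $M(\tau-1)<2^j$, so $\tau\le2^{1+j/q}$. The two neighbors used to initialize it are endpoints or belong to earlier generations. Its initial error is at most the average of their errors plus $2^{-j}/c$. By induction, $u_n\le C_j$ for all trackers of generation at most $j$, where

$$C_j=C_{j-1}+2^{\beta(1+j/q)-j}/c .$$

Since $\beta<q$, the $C_j$ are bounded, uniformly in $\theta$ and $k$. Hence $\mathbb E[\rho_k]=O(k^{-r\beta})$. The series (5) has finite expectation, and Theorem 1 applies. □

## 4 COUNTEREXAMPLES

All examples use $\Theta=[-1,1]$, $[a,b]=[0,2L]$, and

$$Y_n(\theta)=L\big(V_n+\mathbf 1\{U_n\le w_n(\theta)\}\big), \tag{6}$$

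where the $U_n,V_n$ are independent uniform variables on $[0,1]$. The continuous functions $w_n:\mathbb R\to(0,1)$ converge uniformly to a function $w_\infty$ with values in $(0,1)$ that is smooth on $[-2,2]$. Polynomials below are extended as constants beyond $[-2,2]$.

These models satisfy Assumptions 1–3. Take $\xi_n=(n,Y_n)$ on the compact space $\{0,1,\dots,\infty\}\times[0,2L]$, started at $(0,0)$, with $\infty+1=\infty$. The kernel is weakly continuous. It is even continuous in total variation if the first coordinate is given the discrete topology instead. The unique stationary law is carried by $\{\infty\}\times[0,2L]$, and the strong law for bounded independent variables gives ergodicity. All output laws are continuous with support $[0,2L]$, and $J=L(1/2+w_\infty)$.

In the first two examples, $w_\infty(\theta)=w(\theta):=(3+\theta^2)/8$. Then $J$ is strongly convex on $\Theta$, and its only stationary point is $0$.

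### 4.1 Common Random Numbers Example

Fix any $q>p>0$. Let $L=1$, $\theta_1=1/2$, and

$$w_n(\theta)=w\big(\min\{\theta,\ \max(\theta,1/2)-n^{-p}\}\big).$$

Then $w_n\to w$ uniformly, and $w_n(1/2-\Delta_k)=w_n(1/2)$ whenever $n\le k$. Drive both banks with the same random numbers, either online or restarted with JHP's length $k$. By induction they see identical observations, so $g_k=0$ and $\theta_k=1/2$ for every $k$. The projection never acts, yet $J'(1/2)=1/8$. This disproves the original statement for every pair of exponents.

### 4.2 Independent Sampling Example

The online algorithm can also fail with i.i.d. data and independent streams.

**Proposition 1** Let $0<p<q<1$ and $w_n=w$ for all $n$. For sufficiently large $L$, the online algorithm with independent streams and $\theta_1=1$ has, with positive probability, $\theta_k=1$ for all $k$. This point maximizes $J$ on $\Theta$ and is not stationary.

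*Proof.* Feed the banks with $Y_k=Y_k(1)$ and an independent stream $\tilde Y_k=\tilde Y_k(1-\Delta_k)$. By (4) and induction, it suffices to show that $I(\tilde x^k)\ge I(x^k)$ for all $k$ with positive probability.

Choose $N\ge4$ such that $2M(k)\le k$ for $k\ge N$ and

$$2\Big(\sum_{j\ge N}j^{-3/2}\Big)^{1/2}+\sum_{j\ge N}j^{-1-3p/4}<\frac1{128}. \tag{7}$$

Take $L\ge\max(N^2,2/p)$ and put $\lambda=1/(2L)\le p/4$. Let $D_k$ be the piecewise linear function on $[0,1]$ with $D_k(\alpha_m)=\tilde x^k_m-x^k_m$. Refinement does not change this function. Write $T(\alpha)=\min(\alpha,1-\alpha)$, and let $\|\cdot\|$ be the norm of $L^2[0,1]$.

*An initial gap.* Up to time $N$, each tracker is within $N$ of $2L\alpha_m$, and so lies in $[1,2L-1]$. The event

$$E=\{Y_k<1\text{ and }\tilde Y_k>2L-1\text{ for all }k<N\}$$

has positive probability. On $E$, step $k<N$ raises $D_k$ by $\varepsilon_k$ at every interior node. For $k\ge2$, the point $1/2$ is a node, so the increase is at least $2\varepsilon_kT$. Hence $D_k\ge0$ for $k\le N$, and $D_N\ge2(\varepsilon_2+\varepsilon_3)T\ge T$. By (3), the required inequality holds up to time $N$. From now on, condition on $E$.

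*Persistence of the gap.* For $k\ge N$, all trackers lie in $[-1/k,2L+1/k]$. Indeed, a tracker in $[0,2L]$ moves by at most $1/(k+1)$. A tracker outside moves inward by at least $\varepsilon_k/(2M(k))\ge1/k-1/(k+1)$. Refinement preserves the bounds.

We have $F_1(y)=\lambda y$ on $[0,2L]$ and $|F_{1-\Delta_k}-F_1|\le\Delta_k/4$. Subtracting the two tracker recursions therefore gives

$$D_{k+1}=(1-\lambda\varepsilon_k)D_k+\varepsilon_k(Z_k+\eta_k).$$

Here the $Z_k$ are $L^2[0,1]$-valued martingale differences with $\mathbb E\|Z_k\|^2\le1$, and $\|\eta_k\|\le\Delta_k/4+2\lambda/k\le k^{-p}$. With $t_k=\prod_{j=N}^{k-1}(1-\lambda\varepsilon_j)$, the solution is

$$D_k=t_k(D_N+R_k),\qquad R_k=\sum_{j=N}^{k-1}\frac{\varepsilon_j}{t_{j+1}}(Z_j+\eta_j).$$

The inequality $1-\lambda\varepsilon\ge(1-\varepsilon)^\lambda$ gives $t_k\ge(N/k)^\lambda$, so $\varepsilon_j/t_{j+1}\le j^{p/4-1}\le j^{-3/4}$. By Doob's $L^2$ inequality, $\mathbb E\sup_k\|R_k\|$ is at most the left side of (7). Thus $\sup_k\|R_k\|<1/128$ with positive probability.

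*Comparison of the integrals.* A linear function with end values $u,v$ has mean square $(u^2+uv+v^2)/3\ge(u^2+v^2)/6$. Applying this on each cell and using Cauchy–Schwarz gives $\sum_m\omega_m|R_k(\alpha_m)|\le2\|R_k\|$. Also, $\sum_m\omega_mT(\alpha_m)=\int_0^1T=1/4$. Since $D_k\ge t_k(T+R_k)$, the inequalities (3) yield

$$I(\tilde x^k)-I(x^k)\ge t_k\sum_m\omega_m\Big(\frac{T(\alpha_m)}4-4|R_k(\alpha_m)|\Big)\ge t_k\Big(\frac1{16}-8\|R_k\|\Big).$$

On the event just found, this is positive for all $k\ge N$. □

### 4.3 Arbitrary Black-Box Procedures

No other implementation based only on simulation output can rescue the original statement. A *black-box procedure* is any rule, possibly randomized, that computes each $\theta_k$ from a.s. finitely many observations. It may start new runs, choose parameters and run lengths adaptively, and share random numbers between runs. It knows $\Theta$ and $[a,b]$, but otherwise learns about the model only by observation.

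The proof below adapts the switching argument used for impossibility results in ergodic prediction (Bailey 1976; Ryabko 1988).

**Proposition 2** No black-box procedure converges a.s. to a stationary point on every model satisfying Assumptions 1–3.

*Proof.* Suppose that one does. Use (6) with $L=1$, and realize all models with the same random numbers, including those internal to the procedure. Put

$$s_j=\frac{(-1)^j}2,\qquad f_j(\theta)=\frac12+\frac{(\theta-s_j)^2}{20j}.$$

We choose increasing integers $N_j$ and $k_j$ recursively, starting from $N_0=k_0=0$. Model $j$ has $w_n=f_i$ for $N_{i-1}<n\le N_i$ and $i<j$, and $w_n=f_j$ for all $n>N_{j-1}$. Its only stationary point is $s_j$, so $\theta_k\to s_j$ a.s. on this model. We can therefore choose $k_j>k_{j-1}$, and then $N_j>N_{j-1}$, such that the following event has probability at least $1-2^{-j}$ on model $j$:

$$|\theta_{k_j}-s_j|<1/4,\quad\text{and no run exceeds }N_j\text{ steps before }\theta_{k_j}\text{ is returned.}$$

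Now set $w_n=f_j$ for $N_{j-1}<n\le N_j$, for every $j$. Since $w_n\to1/2$ uniformly, this final model satisfies Assumptions 1–3. It agrees with model $j$ for the first $N_j$ steps of every run, so it returns the same $\theta_{k_j}$ on the event above. By Borel–Cantelli, a.s. $|\theta_{k_j}-s_j|<1/4$ for all large $j$. As $s_j$ alternates between $-1/2$ and $1/2$, the iterates do not converge, a contradiction. □

## 5 CONCLUSIONS

JHP's convergence theorem fails as stated because the trackers need not be accurate on the scale of the perturbation. With sufficiently long, model-dependent runs, the projected algorithm converges for all $q>p>0$ by an elementary argument. Proposition 2 shows that suitable run lengths cannot be chosen from observations alone under Assumptions 1–3. We have not determined which additional model assumptions or changes of gain would make the online algorithm converge.
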